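# Nash Equilibrium Seeking with the Fewest Communication Links: A Square-Root Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graphical games in which each player stores estimates only of the actions that enter its cost. One-way communication links must be chosen among the $m$ arcs of a strongly connected interference digraph. We ask how few links suffice for Nash equilibrium seeking by gossip, and how well such links can be found. Gossip converges in all strictly monotone games with continuous gradients and compact action intervals exactly when each action can reach every player it affects through players it affects. A transitive reduction of the interference digraph can fail this test. Let $K$ be the least number of links that pass it. We give a deterministic polynomial-time algorithm that uses at most $\sqrt{8mK}$ links. This is within a factor $\sqrt{8\Delta}$ of the optimum when all degrees are at most $\Delta$. Our main result is that the exponent is optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves the factor $\Delta^{1/2-\varepsilon}$, for any fixed $\varepsilon>0$ and any sufficiently large constant $\Delta$. The proof uses the PCP theorem of Minzer and Zheng.

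## 1 Introduction

In a graphical game, the cost of a player depends on only some of the other players. These dependencies form the *interference digraph*. A player who cannot observe the relevant actions must estimate them from messages received over a *communication digraph*. If players hold only the estimates that they need, memory stays small and no player is sent an action that does not concern it. The price is that a player can forward only the actions that affect it.

Salehisadaghiani and Pavel [1] introduced this setting for asymmetric communication. They asked which arcs of the interference digraph must be kept as links, and proposed a transitive reduction as the answer. We show that this answer is incorrect in general. We then determine, up to a factor $\Delta^{o(1)}$ and under a standard complexity assumption, how close an efficient rule can come to the sparsest working digraph.

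*Literature review.* The undirected version of the gossip algorithm is studied in [2,3]. The closest later work is that of Bianchi and Grammatico [4]. They prove linear convergence of a synchronous algorithm in strongly monotone games, under connectivity conditions on the holders of each estimate. They take the communication digraph as given and allocate estimates through Steiner-type problems. Our convergence condition is of the same kind as theirs. The new difficulty is that one link can carry many actions, so the links must be chosen for all actions jointly.

With two-way links, this joint choice is the topic-connected overlay problem, which has a logarithmic approximation [5,6]. If only reachability must be preserved, one obtains the transitive reduction and minimum equivalent digraph problems [7], which admit constant factors [8]. Directed spanners restrict the length of a path, whereas our problem restricts its vertices. They can be approximated within $O(\sqrt N\log N)$ on $N$ vertices [9]. Reductions from label cover to directed network design go back to [10,11], and our reduction belongs to this family. To our knowledge, neither a nontrivial approximation guarantee nor a hardness threshold was known for the problem posed in [1].

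*Contributions.* Throughout, links are chosen among the arcs of a strongly connected interference digraph, as in [1].

1. We characterize the communication digraphs over which the algorithm of [1] converges in every strictly monotone game (Theorem 1). This step is elementary and identifies the optimization problem.
2. We give a greedy algorithm whose number of links is at most $\sqrt8$ times the geometric mean of the trivial solution and the optimal one (Theorem 2).
3. We prove that the resulting factor $O(\sqrt\Delta)$ cannot be improved to $\Delta^{1/2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4). This remains true if the designer may buy additional estimates at the price of one link each, and may abandon a small constant fraction of the required estimates.

For symmetric interference the factor $O(\log\Delta)$ is achievable (Remark 3). The square root is therefore caused by asymmetry.

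Section 2 states the problem. Sections 3 and 4 describe the gossip algorithm and characterize its convergence. Section 5 presents the greedy design, and Section 6 proves the lower bound. Section 7 gives two examples, and Section 8 concludes.

## 2 Problem Statement: Choosing the Communication Digraph

Let $V=\{1,\dots,N\}$ be the set of players, with $N\ge2$. The interference digraph $G_I=(V,E_I)$ has no loops. The cost $J_i$ of player $i$ is a function of $x_i$ and of the actions $x_l$ with $(l,i)\in E_I$. We use the following notation.

- $\Omega_i\subset\mathbb R$ is the action set of player $i$, and $\Omega=\prod_i\Omega_i$.
- $F_i=\nabla_{x_i}J_i$, and $F=(F_i)_{i\in V}$ is the pseudo-gradient.
- $m=|E_I|$, and $\Delta$ is an upper bound on all in-degrees and out-degrees of $G_I$.
- $S_l=\{l\}\cup\{i:(l,i)\in E_I\}$ is the *audience* of player $l$. These are the players who store a value for $x_l$.

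**Assumption 1.** Each $\Omega_i$ is a nonempty compact interval, and $J_i$ is convex and differentiable in $x_i$. The map $F$ is continuous and strictly monotone on $\Omega$.

Such a game has a unique Nash equilibrium (NE) $x^*$. It satisfies $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$ [12].

The communication digraph is $G_C=(V,E)$. Its arcs are called *links*, and a link $(j,i)$ lets $j$ send to $i$.

**Assumption 2.** $G_I$ is strongly connected and $E\subseteq E_I$.

**Definition 1.** An arc $(l,i)\in E_I$ is *served* by $E$ if there is a directed path from $l$ to $i$ whose arcs lie in $E$ and whose vertices lie in $S_l$. The set $E$ is *adequate* if it serves every arc of $E_I$. The least size of an adequate set is denoted by $K=K(G_I)$.

Every link serves itself, so $E_I$ is adequate. Every player needs an incoming link. Hence
$$N\le K\le m\le N\Delta. \tag{1}$$

For $(l,i)\in E_I$, let $B_E(l,i)$ be the set of players that can reach $i$ by a path of links inside $S_l$. This set includes $i$. The arc $(l,i)$ is served if and only if $l\in B_E(l,i)$.

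We first show that adequacy is the right requirement. We then look for adequate sets of size close to $K$.

## 3 Asynchronous Gossip-based Algorithm

We recall Algorithm 2 of [1]. For $i\in S_l$, let $x^i_l(k)\in\Omega_l$ be player $i$'s estimate of $x_l$ at iteration $k$, with $x^l_l(k)=x_l(k)$.

**1. Initialization Step.** Actions and estimates start at arbitrary feasible values.

**2. Gossiping Step.** Independently of the past, a player $i_k$ is drawn uniformly from $V$. It draws $j_k$ uniformly from its in-neighbors in $G_C$, and skips this step if it has none. For every $l\ne i_k$ with $i_k,j_k\in S_l$, it sets
$$x^{i_k}_l(k+1)=\tfrac12\big(x^{i_k}_l(k)+x^{j_k}_l(k)\big).$$

**3. Local Step.** Player $i=i_k$ sets
$$x_i(k+1)=\Pi_{\Omega_i}\Big[x_i(k)-\alpha_kF_i\big(x_i(k),(x^i_l(k+1))_{l:(l,i)\in E_I}\big)\Big].$$
Here $\Pi_{\Omega_i}$ is the projection onto $\Omega_i$, and $1/\alpha_k$ is the number of activations of $i_k$ in iterations $1,\dots,k$.

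All other variables keep their values.

## 4 Convergence over Adequate Digraphs

We first treat the estimates and then the actions.

**Lemma 1.** Under Assumptions 1 and 2, if $E$ is adequate, then $x^i_l(k)-x_l(k)\to0$ almost surely for all $l\in V$ and $i\in S_l$.

*Proof.* The strong law of large numbers gives $k\alpha_k\to N$. Since $F$ is bounded, $|x_l(k+1)-x_l(k)|\le C/k$ for an almost surely finite random constant $C$.

Fix $l$ and let $d(k)=(x^i_l(k)-x_l(k))_{i\in S_l\setminus\{l\}}$. Then
$$d(k+1)=M_kd(k)-\big(x_l(k+1)-x_l(k)\big)\mathbf 1,$$
where $M_k$ is nonnegative, has row sums at most one, and is determined by the link used at iteration $k$.

By adequacy, the links inside $S_l$ contain a spanning arborescence rooted at $l$. List its $b=|S_l|-1$ arcs in order of depth. Divide time into blocks of $b$ iterations, and call a block *good* if it uses these arcs in this order. In the product of the matrices $M_k$ over a good block, a player at depth $t$ has row sum $1-2^{-t}$. The product therefore has $\infty$-norm at most $1-2^{-b}$.

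Blocks are good independently, with a fixed positive probability. Thus, for each $\lambda\in(0,1)$, the number of good blocks inside $[\lambda k,k]$ tends to infinity almost surely. As $d$ is bounded, unrolling the recursion over this interval gives $\limsup_k\|d(k)\|_\infty\le C\ln(1/\lambda)$. Now let $\lambda\uparrow1$ along a sequence. ∎

**Theorem 1.** Under Assumption 2, the following are equivalent.

(i) For every game on $G_I$ satisfying Assumption 1 and every initialization, $x(k)\to x^*$ almost surely.

(ii) $E$ is adequate.

*Proof.* Assume (ii). The function $\varphi(x)=F(x)^T(x-x^*)$ is continuous, and strict monotonicity makes it positive for $x\neq x^*$. Put
$$\Lambda_k=\|x(k)-x^*\|^2,\qquad \xi_k=N\big(x_{i_k}(k)-x^*_{i_k}\big)F_{i_k}(x(k))-\varphi(x(k)).$$
The $\xi_k$ are bounded martingale differences, so $\sum_k\xi_k/k$ converges almost surely.

By Lemma 1 and uniform continuity, the gradient used in the local step equals $F_{i_k}(x(k))+o(1)$. Since projections are nonexpansive and $k\alpha_k\to N$,
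$$\Lambda_{k+1}\le\Lambda_k-\tfrac2k\big(\varphi(x(k))+\xi_k+o(1)\big).$$
Let $U_k=\Lambda_k-2\sum_{t\ge k}\xi_t/t$. Then $U_k-\Lambda_k\to0$ and
$$U_{k+1}\le U_k-\tfrac2k\big(\varphi(x(k))+o(1)\big).$$
Fix $\epsilon>0$. By compactness there is $c>0$ such that, for large $k$, the inequality $U_k\ge\epsilon$ implies $U_{k+1}\le U_k-c/k$. So $U_k<\epsilon$ infinitely often. The upward increments of $U_k$ tend to zero, and hence $\limsup_kU_k\le\epsilon$. This proves (i).

Conversely, suppose that $(l,i)$ is not served. Take $\Omega_j=[0,1]$ and
$$J_j(x)=\frac12\Big(x_j-1-\frac1{2N}\sum_{v:(v,j)\in E_I}(x_v-1)\Big)^2,\qquad j\in V.$$
The adjacency matrix of $G_I$ has norm at most $N$, so $F$ is strongly monotone. The NE is $x^*=\mathbf 1$.

Start all variables at zero. No link enters $B_E(l,i)$ from the rest of $S_l$, and $l\notin B_E(l,i)$. The estimates of $x_l$ held in this set therefore stay at zero. All other estimates are at most one and $\alpha_k\le1$, so induction gives $x_i(k)\le1-1/(2N)$ for all $k$. Thus (i) fails. ∎

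**Remark 1.** The need for adequacy does not come from averaging. Consider any deterministic protocol for distributing a fixed action profile, in which everything that a player receives is determined by the actions in its own cost. Change $x_l$ alone. Players outside $S_l$ see no difference. If $(l,i)$ is not served, induction on time shows that no player in $B_E(l,i)$ sees a difference either. So $i$ cannot learn $x_l$.

**Remark 2.** We have avoided the mean-square contraction asserted in [1, Lemma 2], because it can fail. Take a two-way star with nine vertices, with value $8$ at the center and $-1$ at each leaf. The sum of squared deviations from the average is $72$. After one averaging step it is $81$ with probability $8/9$ and $18$ with probability $1/9$. Its expectation is $74$.

## 5 Greedy Algorithm for the Communication Digraph

A single link may make progress toward serving an arc without completing a path. We measure this progress by the potential
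$$\Psi(E)=\sum_{\substack{(l,i)\in E_I\\ \text{not served by }E}}\frac1{|B_E(l,i)|}.$$
Adding a link never increases a term. Moreover, $\Psi(\emptyset)=m$, and $\Psi(E)=0$ exactly when $E$ is adequate.

**Algorithm 1.**

1. Set $E=\emptyset$.
2. While $\Psi(E)>0$, add to $E$ an arc $e\in E_I$ that minimizes $\Psi(E\cup\{e\})$.
3. Return $E$.

**Lemma 2.** If $\Psi=\Psi(E)>0$, then adding some arc of $E_I$ lowers the potential by at least
$$\max\Big\{1,\ \frac{\Psi^2}{2mK}\Big\}.$$

*Proof.* **Claim 1:** Some arc lowers the potential by at least $1$.

Choose an unserved arc $(l,i)$ for which $B=B_E(l,i)$ is smallest. Let $j\in B$. Then $j\ne l$ and $B_E(l,j)\subseteq B$, so $(l,j)$ is also an unserved arc. Minimality gives $B_E(l,j)=B$. In particular, $i$ reaches $j$ inside $S_l$. Adding the link $(l,i)$ therefore removes $|B|$ terms, each equal to $1/|B|$.

**Claim 2:** Some arc lowers the potential by at least $\Psi^2/(2mK)$.

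Let $E^*$ be an adequate set of size $K$. Consider an unserved arc $(l,i)$ and write $b_{li}=|B_E(l,i)|$. The path that serves it in $E^*$ contains an arc from $S_l\setminus B_E(l,i)$ into $B_E(l,i)$. Adding that arc to $E$ lowers the term of $(l,i)$ by at least
$$\frac1{b_{li}}-\frac1{b_{li}+1}\ge\frac1{2b_{li}^2}.$$
We sum over the unserved arcs, of which there are at most $m$, and apply the Cauchy–Schwarz inequality:
$$\sum_{e\in E^*}\big(\Psi(E)-\Psi(E\cup\{e\})\big)\ge\sum_{(l,i)\text{ unserved}}\frac1{2b_{li}^2}\ge\frac{\Psi^2}{2m}.$$
One of the $K$ summands on the left is at least their average. ∎

**Theorem 2.** For every strongly connected $G_I$, Algorithm 1 runs in polynomial time and returns an adequate set $E$ with
$$|E|\le\sqrt{8mK}\le\sqrt{8\Delta}\,K.$$

*Proof.* Let $\theta=\sqrt{2mK}$ and $w(u)=\min\{1,\theta^2/u^2\}$. If an iteration lowers the potential from $\Psi$ to $\Psi'$, then Lemma 2 gives $\Psi-\Psi'\ge1/w(\Psi)$. Since $w$ is nonincreasing, $\int_{\Psi'}^{\Psi}w(u)\,du\ge1$. Summing over the iterations gives
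$$|E|\le\int_0^\infty w(u)\,du=2\theta .$$
The second inequality of the theorem follows from (1). Each evaluation of $\Psi$ takes at most $m$ graph searches, and there are $O(m^2)$ evaluations. ∎

**Remark 3.** If every arc of $G_I$ has its reverse, the argument of [5,6] gives a much better factor. Ignore directions, and let $c$ be the sum over $l$ of the number of components of $S_l$ minus one. Initially $c=m$, and some arc of an optimal set always lowers $c$ by at least $c/K$. After $\lceil K\ln(m/K)\rceil$ greedy steps we have $c\le K$, and at most $K$ more steps give $c=0$. Installing each chosen link in both directions yields an adequate set of size at most $2K(2+\ln\Delta)$. The same argument applies if arbitrary links outside $E_I$ are allowed. The lower bound below thus depends on both asymmetry and Assumption 2.

## 6 Optimality of the Square Root

We prove the lower bound against a larger class of designs. As in [4], a player may be asked to store an estimate only in order to forward it.

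**Definition 2.** A *design with relays* consists of a set $E\subseteq E_I$ and sets $S'_l\supseteq S_l$ for $l\in V$. Its cost is $|E|+\sum_l|S'_l\setminus S_l|$. It serves $(l,i)\in E_I$ if some path of links from $l$ to $i$ lies inside $S'_l$.

A *constraint graph* $\Gamma$ over $[q]=\{1,\dots,q\}$ is a bipartite multigraph in which each edge $f$ carries a relation $R_f\subseteq[q]^2$. A labelling of the vertices by $[q]$ satisfies $f$ if the pair of labels at its ends lies in $R_f$. The value $\operatorname{val}(\Gamma)$ is the largest fraction of edges that one labelling satisfies. We use the following result.

**Theorem 3 (Minzer and Zheng [13]).** For every $\eta>0$, every sufficiently large power of two $q$, and every $\delta>0$, it is NP-hard to distinguish constraint graphs over $[q]$ of value at least $1-\delta$ from those of value at most $q^{\eta-1}$.

The order of the quantifiers matters, since we take $\delta=1/q$. Any edge weights can be rounded to multiplicities. The rounding error is absorbed by applying the theorem with $\eta/2$ and $\delta/2$.

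For the rest of this section, fix $\eta\in(0,1/4)$ and set
$$r=\lceil1/\eta\rceil,\qquad p=2r+1,\qquad s=q^{\eta-1},\qquad L=q^{1-2\eta}.$$
The constant $q$ is a power of two that is sufficiently large in terms of $\eta$.

We aim for a gap of nearly $q$ with degrees $O(q^2)$. A single constraint is too weak for this, because value $s$ only rules out lists of fewer than about $s^{-1/2}$ labels at its two ends. We therefore chain $p$ constraints, which rules out lists of size up to $L$. Two sampling steps keep the degrees small.

### 6.1 Reducing the Degree

Random sparsification is a standard device in bounded-degree hardness proofs [14,15]. We need an exactly regular version.

**Lemma 3.** A randomized polynomial-time algorithm transforms $\Gamma$ into a $q$-regular constraint graph $\Gamma'$ over $[q]$ in which all parallel edges carry the empty relation. With probability at least $0.99$:

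(a) if $\operatorname{val}(\Gamma)\ge1-1/q$, then $\operatorname{val}(\Gamma')\ge1-2/q$;

(b) if $\operatorname{val}(\Gamma)\le s$, then $\operatorname{val}(\Gamma')\le3s$.

*Proof.* Let $\Gamma$ have $M$ edges and no isolated vertices. Repeat each edge $D=100q^3M$ times to obtain a list $f_1,\dots,f_n$, where $n=MD$. Create left vertices $u_1,\dots,u_n$ and right vertices $w_1,\dots,w_n$. The *types* of $u_i$ and $w_i$ are the left and right ends of $f_i$.

Draw independent uniform permutations $\sigma$ and $\sigma'$ of $[n]$ that preserve left types and right types, respectively. Join $u_{\sigma(i)}$ to $w_{\sigma'(i)}$ by an edge with relation $R_{f_i}$. This gives a perfect matching. Take the union of $q$ independent such matchings, and then empty the relation of every edge that has a parallel edge.

(a) Give each vertex the label of its type in an optimal labelling of $\Gamma$. Before relations are emptied, this satisfies a fraction at least $1-1/q$. Each type has at least $D$ vertices, so a given edge has a parallel edge with probability at most $q/D$. By Markov's inequality, the emptied fraction exceeds $1/q$ with probability at most $q^2/D\le0.01$.

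(b) Emptying relations cannot increase the value, so we ignore it. Fix a labelling of the $2n$ vertices, and let $X$ count the satisfied edges of one matching.

Consider a second experiment in which, for each $i$, the two ends of $f_i$ draw independent labels from the empirical label distributions of their types. The satisfied edges are now independent events. Their expected number is $n$ times the expected value of a random labelling of $\Gamma$, so it is at most $sn$. Their number $X'$ therefore satisfies $\mathbb E e^{X'}\le e^{(e-1)sn}$.

Condition on each type receiving exactly its empirical label counts. Under this conditioning, $X'$ has the law of $X$. For each type, this count vector is a most likely one among at most $(n+1)^q$ possibilities [16, Section 11.1]. There are at most $2M$ types, so
$$\mathbb Ee^{X}\le(n+1)^{2qM}e^{(e-1)sn}.$$
Our choice of $D$ gives $(n+1)^{2q^2M}\le e^n$. Hence the labelling satisfies more than $3sqn$ edges of the $q$ matchings with probability at most $e^{n-(4-e)sqn}\le e^{n-q^\eta n}$. A union bound over the $q^{2n}$ labellings proves (b) for large $q$. ∎

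### 6.2 Chaining the Constraints

Let $\Gamma'$ have $n$ vertices on each side. Form layers $0,\dots,p$, where even layers are copies of the left side and odd layers are copies of the right side. Call their vertices *sites*. Between consecutive layers place a copy of the edges of $\Gamma'$, directed toward the higher layer, and transpose the relations where needed. We use three terms.

- A *transition* is a triple $(e,a,b)$, where $e$ is one of these $pnq$ edges and $(a,b)\in R_e$.
- A *route* is a directed path $(e_1,\dots,e_p)$ from layer $0$ to layer $p$.
- A set $H$ of transitions *opens* this route if there are labels $a_0,\dots,a_p$ with $(e_t,a_{t-1},a_t)\in H$ for every $t$.

**Lemma 4.** If $\operatorname{val}(\Gamma')\le3s$ and $|H|\le nqL$, then $H$ opens at most a quarter of all routes.

*Proof.* Choose a route uniformly at random. By regularity, each $e_t$ is uniform among the $nq$ edges entering layer $t$. Let $h_t$ be the number of transitions of $H$ on $e_t$. Then $\mathbb E\sum_th_t\le L$.

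Let $Z_t$ count the label sequences $(a_0,\dots,a_t)$ whose $t$ transitions along the route all lie in $H$. For $t=2,4,\dots,2r$, define
$$\rho_t=\frac{Z_{t+1}}{Z_{t-1}h_{t+1}}.$$
If the denominator vanishes, so does the numerator, and we set $\rho_t=0$. Since $Z_1=h_1$,
$$Z_p=h_1\prod_{t=2,4,\dots,2r}\rho_th_{t+1}. \tag{2}$$

**Claim:** $\mathbb E\rho_t\le3s$.

Label layers $t-1$ and $t$ at random, independently for each site, as follows.

- For a site $u$ in layer $t-1$, draw a uniform path from layer $0$ to $u$. Draw uniformly a label sequence that $H$ allows along this path, and give $u$ its last label.
- For a site $w$ in layer $t$, draw a uniform edge leaving $w$. Draw uniformly a transition of $H$ on this edge, and give $w$ its first label.

If there is nothing to draw, use an arbitrary label. The result is a labelling of a copy of $\Gamma'$, so it satisfies a fraction at most $3s$ of the edges between the two layers.

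Now condition the random route on $e_t$, and let $u$ and $w$ be the ends of $e_t$. The path $(e_1,\dots,e_{t-1})$ and the edge $e_{t+1}$ are independent, and have exactly the laws used to label $u$ and $w$. Given this path and this edge, the labelling chooses uniformly among $Z_{t-1}h_{t+1}$ pairs, each consisting of a sequence $(a_0,\dots,a_{t-1})$ and a transition $(e_{t+1},a_t,a_{t+1})$. Every sequence counted by $Z_{t+1}$ gives a different such pair with $(a_{t-1},a_t)\in R_{e_t}$. So the labelling satisfies $e_t$ with conditional probability at least $\rho_t$. Taking expectations proves the claim.

By Markov's inequality, with probability at least $3/4$ we have both $\sum_th_t\le8L$ and $\sum_t\rho_t\le24rs$. Since $sL=q^{-\eta}$ and $\eta r\ge1$, equation (2) then gives
$$Z_p\le8L(192\,rsL)^r\le8(192r)^rq^{-2\eta}<1$$
for large $q$. In that case the route is not opened. ∎

Draw $nq^2$ independent uniform routes. Discard every route that visits a site lying on more than $2q^2$ of the drawn routes. Let $\mathcal P$ be the remaining list, with repetitions kept.

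**Lemma 5.** With probability at least $0.9$, the following hold.

(a) $|\mathcal P|\ge\frac34nq^2$.

(b) If $\operatorname{val}(\Gamma')\ge1-2/q$, some set of at most $pnq$ transitions opens all but at most $100pnq$ routes of $\mathcal P$.

(c) If $\operatorname{val}(\Gamma')\le3s$, every set of at most $nqL$ transitions opens at most $\frac12nq^2$ routes of $\mathcal P$.

*Proof.* (a) Each site lies on a uniform route with probability $1/n$. By the Chernoff bound, a given drawn route is discarded with probability at most $(p+1)e^{-q^2/3}$. By Markov's inequality, (a) fails with probability at most $0.01$ for large $q$.

(b) Copy an optimal labelling of $\Gamma'$ to all layers, and take the corresponding transition on each satisfied edge. A uniform route is left unopened with probability at most $2p/q$. So the expected number of unopened drawn routes is at most $2pnq$, and (b) fails with probability at most $0.02$.

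(c) Fix a set of at most $nqL$ transitions. By Lemma 4 and Hoeffding's inequality, it opens more than half of the drawn routes with probability at most $e^{-nq^2/8}$. There are at most $pnq^3$ transitions. For large $q$, the number of such sets is therefore at most
$$(epq^2/L)^{nqL}\le\exp\big(nq^{2-2\eta}\ln(epq^2)\big)\le e^{nq^2/16}.$$
By a union bound, (c) fails with probability at most $0.01$. ∎

### 6.3 The Interference Digraph

We now build $G_I$. Some arcs are called *fixed*. They are few enough that all of them can be taken as links.

**Copies.** Take $q$ disjoint copies of the following digraph. For each site $u$, it has *label players* $(u,a)$ for $a\in[q]$, a *return player* $b_u$, and a *helper* $g_u$. Its arcs are:

- a *transition arc* $(u,a)\to(w,a')$ for each transition $(e,a,a')$ on an edge $e$ from $u$ to $w$;
- a *side arc* $(u,a)\to g_w$ for each edge from $u$ to $w$ and each $a$;
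- fixed arcs $b_u\to(u,a)$, $g_u\to(u,a)$ and $(u,a)\to g_u$ for all $u$ and $a$;
- fixed arcs $b_w\to b_u$ and $g_u\to g_w$ for each edge from $u$ to $w$;
- fixed arcs $(u,a)\to b_u$ for all $u$ in layer $p$ and all $a$.

Repeated arcs are identified. Parallel edges carry no transitions, so transitions correspond one-to-one to the transition arcs of a copy.

**Dispatchers.** For each site $u$ in layer $0$, add a player $z_u$. It has fixed arcs to all label players of $u$ in all copies.

**Route players.** For each $P\in\mathcal P$, with sites $u_0,\dots,u_p$, add a player $l_P$. It has a fixed arc to $z_{u_0}$. It also has *direct arcs* to all label players and return players of $u_0,\dots,u_p$ in all copies.

**Connectors.** The players defined so far form the *core*. Number them $v_1,\dots,v_{N_0}$. Add a directed path $y_1\to\dots\to y_{3N_0}$, together with arcs $v_j\to y_j$ and $y_{2N_0+j}\to v_j$ for $1\le j\le N_0$. All these arcs are fixed.

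The connectors make $G_I$ strongly connected. Since $N_0=(p+1)nq(q+2)+n+|\mathcal P|$, we have
$$N=4N_0,\qquad(p+1)nq^2\le N_0\le4pnq^2. \tag{3}$$

A route player has out-degree $(p+1)q(q+1)+2$. Each site lies on at most $2q^2$ routes of $\mathcal P$, so every other in-degree or out-degree is at most $3q^2+4$. All degrees are thus at most $3pq^2$.

There are at most $5N_0$ fixed arcs inside the copies, at most $N_0$ other fixed arcs in the core, and at most $5N_0$ arcs at the connectors. So there are at most $11N_0$ fixed arcs.

**Lemma 6.** If the conclusion of Lemma 5(b) holds, then $K(G_I)\le30N$.

*Proof.* Let $H$ be the set of transitions given there. Take as links all fixed arcs, and the transition arcs of $H$ in every copy. For each unopened route $P$ and each copy, take also the direct arc from $l_P$ to the return player of the last site of $P$. By (3), the number of links is at most
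$$11N_0+pnq^2+100pnq^2\le112N_0\le30N.$$

Fixed arcs serve themselves. For an edge from $u$ to $w$, the path $(u,a)\to g_u\to g_w$ lies in the audience of $(u,a)$ and serves the side arc. Extending it by $g_w\to(w,a')$ serves the transition arc $(u,a)\to(w,a')$, whenever that arc exists.

It remains to serve the direct arcs from $l_P$ into a given copy. If $H$ opens $P$, there is a path of links
$$l_P\to z_{u_0}\to(u_0,a_0)\to\dots\to(u_p,a_p)\to b_{u_p}.$$
Otherwise $l_P\to b_{u_p}$ is itself a link. From $b_{u_p}$, fixed arcs lead to $b_{u_{p-1}},\dots,b_{u_0}$, and from these return players to all label players of the sites of $P$. Every vertex used lies in $S_{l_P}$. ∎

**Lemma 7.** Suppose that the conclusions of Lemma 5(a) and 5(c) hold. Then every design with relays of cost at most $\beta=\frac12nq^2L$ leaves at least $nq^4/16$ arcs unserved.

*Proof.* At least $q/2$ copies contain at most $nqL$ transition arcs that are links. In each such copy, these links leave at least $nq^2/4$ routes of $\mathcal P$ unopened. So there are at least $nq^3/8$ pairs $(P,c)$ such that $P$ is unopened in copy $c$.

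Delete a pair $(P,c)$ if any of the following holds.

1. Some direct arc from $l_P$ into copy $c$ is a link.
2. The set $S'_{l_P}\setminus S_{l_P}$ meets copy $c$.
3. The set $S'_{l_P}\setminus S_{l_P}$ has at least $q$ elements.

Each rule deletes at most $\beta$ pairs. For the third rule, this is because it concerns at most $\beta/q$ routes. For large $q$ we have $3\beta\le nq^3/16$, so at least $nq^3/16$ pairs remain.

Fix a remaining pair $(P,c)$, and let $u_0,\dots,u_p$ be the sites of $P$. Suppose that a path of links inside $S'_{l_P}$ leads from $l_P$ to a label player of $u_p$ in copy $c$.

If the path left the core, it would have to pass through all of $y_{N_0+1},\dots,y_{2N_0}$ before returning. These $N_0\ge q$ players lie outside $S_{l_P}$, so rule 3 excludes this.

Within the core, no arc leaves a copy. By rule 1, the path therefore starts with $l_P\to z_{u_0}$, enters copy $c$ at a label player of $u_0$, and stays in that copy. By rule 2, it visits there only label players and return players of the sites of $P$. Below layer $p$, the only arcs from a label player to such players are transition arcs along $P$. So the part of the path up to its first visit to layer $p$ opens $P$ in copy $c$. This is a contradiction.

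Each remaining pair thus gives $q$ unserved direct arcs, and different pairs give different arcs. ∎

We can now prove the main result.

**Theorem 4.** For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $\Delta_0$ with the following property. Fix $\Delta\ge\Delta_0$, and consider strongly connected interference digraphs with all in-degrees and out-degrees at most $\Delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes the following cases with bounded error.

(i) There is an adequate set of at most $30N$ links.

(ii) Every design with relays of cost at most $30N\Delta^{1/2-\varepsilon}$ leaves at least $cm$ arcs unserved.

*Proof.* Take $\eta=\varepsilon/2$, and let $q$ be the largest power of two with $3pq^2\le\Delta$. Then $q^2>\Delta/(12p)$, so $q$ is as large as required once $\Delta$ is large.

Apply the construction of this section to an instance $\Gamma$ of Theorem 3 with $\delta=1/q$. It takes polynomial time and always produces a strongly connected digraph with degrees at most $\Delta$. With probability at least $0.89$, the conclusions of Lemmas 3 and 5 hold. Suppose that they do.

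If $\operatorname{val}(\Gamma)\ge1-1/q$, then Lemma 6 gives (i).

If $\operatorname{val}(\Gamma)\le s$, then Lemma 7 applies. By (3), for large $\Delta$,
$$\beta\ge\frac{NL}{32p}\ge\frac N{32p}\Big(\frac{\Delta}{12p}\Big)^{1/2-\varepsilon/2}\ge30N\Delta^{1/2-\varepsilon}.$$
Moreover, $m\le3pq^2N\le48p^2nq^4$. Hence (ii) holds with $c=1/(768p^2)$.

An algorithm that distinguishes (i) from (ii), with its error reduced by repetition, would therefore solve the NP-hard problem of Theorem 3 with bounded error. ∎

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and restrict attention to strongly connected interference digraphs.

(a) When degrees are at most $\Delta$, the best polynomial-time approximation factor for $K$ is $\Delta^{1/2+o(1)}$ as $\Delta\to\infty$.

(b) There are no constants $C$ and $\varepsilon\in(0,1/2)$ for which a polynomial-time algorithm always finds an adequate set of at most $Cm^{1/2-\varepsilon}K^{1/2+\varepsilon}$ links.

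*Proof.* In case (ii) of Theorem 4 we have $K>30N\Delta^{1/2-\varepsilon}$. Together with Theorem 2, this gives (a). By (1), an algorithm as in (b) would have factor at most $C\Delta^{1/2-\varepsilon}$, which contradicts (a). ∎

## 7 Examples

### 7.1 A Transitive Reduction That Fails

Let $G_I$ consist of the cycle $1\to2\to3\to4\to1$ and the two arcs $(1,4)$ and $(2,4)$. The rule of [1, Definition 3] removes $(1,4)$ because of the path $1\to2\to4$. It removes $(2,4)$ because of the path $2\to3\to4$. What remains is the cycle, which is also a transitive reduction in the sense of [7].

Over this cycle, player 4 hears only from player 3, who holds no estimate of $x_1$. So $(1,4)$ is not served. By Theorem 1, the algorithm fails in a strongly monotone quadratic game. Lemma 3 and Theorem 4 of [1] therefore do not hold as stated.

### 7.2 The Cost of the Two-Hop Repair

The proof of [1, Lemma 3] uses a stronger property, namely that every removed arc is bypassed by a path of two links. This property does imply adequacy, but it can be very expensive.

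Take the cycle $a_1\to\dots\to a_d\to b_1\to\dots\to b_d\to a_1$, and add all arcs $(a_i,b_j)$. The cycle together with the arcs $(a_i,b_1)$ is adequate, so $K\le3d$.

A link $(a_i,b_j)$ can lie on a path of at most two links for only three arcs of this form: $(a_i,b_j)$, $(a_{i-1},b_j)$ and $(a_i,b_{j+1})$. Every two-hop design therefore needs at least $d^2/3$ links. It misses the optimum by a factor of order $\Delta$, while Algorithm 1 uses $O(d^{3/2})$ links.

## 8 Conclusions

We studied gossip-based NE seeking with local estimates, when links are chosen inside a strongly connected interference digraph. Convergence in all games satisfying Assumption 1 is equivalent to each player reaching its audience through that audience. A greedy rule finds such links within a factor $\sqrt{8\Delta}$ of the minimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient rule achieves a smaller exponent of $\Delta$.

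Our results count links and do not optimize the speed of convergence. The best factor as a function of $N$, for unbounded degrees, remains open.
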